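# Random Delays Stabilize the Asynchronous Heat Scheme Beyond the CFL Limit: The Sharp Order of the Gain in Every Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit scheme for the heat equation is a model problem for asynchronous parallel computing. Lee, Bhattacharya and Gupta analyzed it as a switched system under the Courant–Friedrichs–Lewy (CFL) condition $r\le 1/2$. We determine how far this condition can be relaxed. We consider Dirichlet boundary conditions, one grid point per processing element, and bounded delays that are i.i.d. over links and time, with two consecutive delay values having positive probability.

For every $m\ge2$, the supremum of the $r$ for which the $m$th moment of the error decays on all one-dimensional grids is $1/2+\Theta(m^{-2/3})$. Just above $1/2$ and on large grids, the peak error amplification has a power-law tail with exponent $\Theta((2r-1)^{-3/2})$. The implied constants depend on the delay law but not on the grid size. For buffers of length two we find the exact mean-square stability region, which reaches $r=0.6820\ldots$ when both delays are equally likely. Corresponding results hold in every space dimension.

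## I. Introduction

Asynchronous finite difference schemes let each processing element (PE) use old data from its neighbors instead of waiting for new data. For the one-dimensional heat equation, Donzis and Aditya [2] showed that this preserves stability when the mesh ratio $r$ is at most $1/2$. Lee, Bhattacharya and Gupta [1] modeled random delays by an i.i.d. jump linear system. Under the same restriction on $r$, they studied the expected error and the error probability through a Lyapunov function for the most delayed mode. For $r>1/2$, both that mode and the synchronous mode are unstable on fine grids. Any improvement must therefore come from the randomness itself.

Later work developed asynchrony-tolerant schemes [3], [4], which change the stencil to recover accuracy. The classical theory of arbitrary delays [5] requires the entrywise absolute value of the iteration matrix to be stable, and on fine grids this again gives $r\le1/2$. Analyses of randomized solvers [6], [7] bound a second moment under step size conditions that tighten as the delays grow. It is known that skipping updates can make a divergent iteration converge [8], [9], and that distributed delays can stabilize oscillators [10]. In our setting every PE updates at every step, and the delays inject noise as well as damping.

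Mean-square stability under such noise is characterized by a loop gain [11], [12]. For a fixed system, moment growth rates approach the joint spectral radius as the order grows [13], and power-law tails of random matrix products are classical [14]. These results do not say how the admissible step depends on the moment, uniformly in the number of PEs. To our knowledge, no bound of this kind was available.

Our contributions in space dimension $\nu$, under the assumptions of Section II, are:

a) *Stability.* We find the exact mean-square stability region for buffers of length two. For general buffers, we show that the CFL limit can be exceeded by at most $Cm^{-2/(\nu+2)}$ in the $m$th moment.

b) *Convergence rate.* Our main result is that an excess of $cm^{-2/(\nu+2)}$ is admissible on every grid, with decay at the diffusive rate on fine grids.

c) *Error probability.* We obtain upper and lower tail bounds whose exponents agree up to a constant factor.

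The limit in a) comes from forcing a rare event in a box, as in trapping problems [15]. For b) we show that no delay sequence can concentrate the energy of the transposed system on a small part of such a box. This adapts the perturbation argument of Meyers [16], and is related to the higher integrability of Green's functions in [17].

Section II states the problem, and Section III sets up the switched system. Sections IV, V and VI prove a), b) and c). Section VII gives an example, and Section VIII concludes.

## II. Problem Formulation

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_s$ for the $\ell^s$ norm, and $\rho(\cdot)$ for the spectral radius. The symbol $\oint$ denotes the average over the circle $|\xi|=1$. Positive constants $c,C$ may change from line to line. They depend only on the dimension $\nu$, the buffer length $q$ and the delay law $p$.

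Consider the heat equation on a cube with time-independent Dirichlet data. The interior grid is $\Omega=\{1,\dots,N\}^\nu$, and each point belongs to its own PE. A *link* is an ordered pair $(i,j)$ of neighbors in $\Omega$, written $i\sim j$. Let $r$ be the diffusivity multiplied by $\Delta t/\Delta x^2$, and put
$$\omega=2\nu r,\qquad b=\omega-1.$$
The CFL condition is $b\le0$. We study $b\ge0$.

The deviation $e$ from the discrete steady state obeys
$$e_i(k+1)=-b\,e_i(k)+r\sum_{j\sim i}e_j\big(k-d_{ij}(k)\big).\tag{1}$$
The delays $d_{ij}(k)\in\{0,\dots,q-1\}$ are independent over links and time, with common law $p=(p_0,\dots,p_{q-1})$. For $\nu=1$, the modes of (1) are those of [1] with one point per PE. Throughout, we assume that
$$p_d>0\ \text{ and }\ p_{d+1}>0\quad\text{for some }d.\tag{2}$$

Our goal is to find how large $b$ can be if a given moment of the error must decay for every $N$.

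## III. A Switched System Approach

With $X(k)=(e(k),\dots,e(k-q+1))$, scheme (1) becomes
$$X(k+1)=W(k)X(k),\qquad \Phi(k)=W(k-1)\cdots W(0),$$
where the matrices $W(k)$ are i.i.d. Put $\Lambda=\mathbb E W(k)$.

The scheme is *stable in the $m$th moment* if $\mathbb E\|\Phi(k)\|^m\to0$. This sequence is submultiplicative, so the decay is then exponential and the error tends to zero almost surely. Define
$$r_m=\sup\{r:\ \text{(1) is stable in the $m$th moment for every }N\}.$$

We work with the transposed system $z(t+1)=W(t)^\top z(t)$. Reversing the order of the i.i.d. factors shows that $z(k)$ has the law of $\Phi(k)^\top z(0)$. Write $z=(z^0,\dots,z^{q-1})$, $x=z^0$ and $z^q=0$. Then
$$z_j^d(t+1)=z_j^{d+1}(t)-b\,\mathbf 1_{\{d=0\}}x_j(t)+r\sum_{i\sim j}\mathbf 1_{\{d_{ij}(t)=d\}}x_i(t).\tag{3}$$

Let $J$ be the adjacency matrix of $\Omega$ divided by $2\nu$. It is symmetric, with extreme eigenvalues $\pm\cos\frac{\pi}{N+1}$. Set
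$$f(\xi)=\sum_dp_d\xi^{d+1},\qquad \Delta_\lambda(\xi)=1+b\xi-\omega\lambda f(\xi).$$

In an orthonormal eigenbasis of $J$, the mean system $\bar z(t+1)=\Lambda^\top\bar z(t)$ splits into $q\times q$ companion blocks. In the block of eigenvalue $\lambda$, an initial state $y\in\mathbb R^q$ gives
$$\sum_{t\ge0}\bar x(t)\xi^t=\frac{\sum_dy_d\xi^d}{\Delta_\lambda(\xi)}.\tag{4}$$
The nonzero eigenvalues of this block are the reciprocals of the zeros of $\Delta_\lambda$.

When $\rho(\Lambda)<1$, define the Lyapunov function
$$V(z)=z^\top Pz=\sum_{t\ge0}\|\bar x(t)\|^2,\qquad \bar z(0)=z.$$
It satisfies $V(\Lambda^\top z)=V(z)-\|x\|^2$.

One random step can be written as
$$W^\top z=\Lambda^\top z+\sum_{(i,j)}r\,x_i\,\chi_{ij},\tag{5}$$
where $\chi_{ij}$ is supported at site $j$ and has components $\mathbf 1_{\{d_{ij}=d\}}-p_d$ there. These vectors are independent and centered. They are also *balanced*, meaning that their $q$ components sum to zero at each site.

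**Lemma 3.1.** *If $\rho(\Lambda)<1$, then*
$$\mathbb EV(W^\top z)=V(z)-\sum_i(1-\kappa_i)x_i^2,\tag{6}$$
*where*
$$\kappa_i=r^2\sum_{j\sim i}F(J)_{jj},\qquad F(\lambda)=\oint\frac{1-|f|^2}{|\Delta_\lambda|^2}.$$

*Proof.* On the unit circle, $\xi^{d_{ij}}$ has variance $1-|f(\xi)|^2$. Parseval's identity and (4) give $\mathbb EV(\chi_{ij})=F(J)_{jj}$. The cross terms arising from (5) have mean zero. ∎

## IV. Stability

We first evaluate the loop gain of [11], [12] for $q=2$, and show that it decides mean-square stability for all Dirichlet grids at once. Let $\pi_n$ be the probability that simple random walk on $\mathbb Z^\nu$ is at its starting point after $2n$ steps.

**Theorem 4.1.** *Let $q=2$ and $0\le b<1$. Put*
$$\alpha=\omega p_1,\qquad \beta=\frac{\omega(p_0-p_1)}{1-b},\qquad h_n=\sum_{l=0}^{2n}\alpha^l\beta^{2n-l}.$$
*Scheme (1) is mean-square stable for every $N$ if and only if $\alpha\le1$, $|\beta|\le1$, and*
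$$\kappa:=\frac{\omega^2p_0p_1}{\nu(1-b)}\sum_{n\ge0}h_n\pi_n\le1.\tag{7}$$

*Proof.* Write $\Delta_\lambda=1-\phi_1\xi-\phi_2\xi^2$, with $\phi_1=-b+\omega\lambda p_0$ and $\phi_2=\omega\lambda p_1$. By the Schur–Cohn test, it has no zero in the closed unit disk exactly when the three numbers
$$1-\phi_1-\phi_2=\omega(1-\lambda),\qquad 1+\phi_1-\phi_2=(1-b)(1+\beta\lambda),\qquad 1+\phi_2=1+\alpha\lambda$$
are positive. Thus $\rho(\Lambda)<1$ for all $N$ exactly when $\alpha\le1$ and $|\beta|\le1$. This is necessary for mean-square stability, so we assume it.

The variance formulas for a second-order autoregression are
$$\oint\frac1{|\Delta_\lambda|^2}=\frac{1-\phi_2}{(1+\phi_2)((1-\phi_2)^2-\phi_1^2)},\qquad 
\oint\frac{\operatorname{Re}\xi}{|\Delta_\lambda|^2}=\frac{\phi_1}{1-\phi_2}\oint\frac1{|\Delta_\lambda|^2}.$$
Since $1-|f|^2=p_0p_1|1-\xi|^2$ on the circle, they give
$$F(\lambda)=\frac{2p_0p_1}{(1-b)(1+\alpha\lambda)(1+\beta\lambda)}.$$
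Odd powers of $J$ have zero diagonal. Hence
$$F(J)_{jj}=\frac{2p_0p_1}{1-b}\sum_{n\ge0}h_n(J^{2n})_{jj}.$$
Every $h_n$ is positive, because it equals $(\alpha^{2n+1}-\beta^{2n+1})/(\alpha-\beta)$, or $(2n+1)\alpha^{2n}$ when $\alpha=\beta$.

Suppose $\kappa\le1$. Counting paths gives $(J^{2n})_{jj}\le\pi_n$, with strict inequality for large $n$. Thus every $\kappa_i<1$, and summing (6) shows that $\sum_t\mathbb E\|x(t)\|^2<\infty$. By (3), $\mathbb E\|z(t)\|^2\to0$ for every initial state, which proves stability.

Suppose next that $\kappa>1$, allowing $\kappa=\infty$. Let $\bar x^{ij}(t)$ be the output of the mean system started from $\chi_{ij}$, and set
$$\mathcal K_{il}=r^2\sum_{j\sim i}\sum_{t\ge0}\mathbb E\big[\bar x^{ij}_l(t)^2\big].$$
Assume that the scheme is mean-square stable. Start (3) with all $x_i(0)=1$, and put $y_i=\sum_t\mathbb Ex_i(t)^2\in[1,\infty)$. The noise terms in (5), over all links and times, are orthogonal in $L^2$. Therefore $y_l\ge\sum_iy_i\mathcal K_{il}$, which forces $\rho(\mathcal K)\le1$.

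Now form the same kernel on $\mathbb Z^\nu$, keeping only the terms $t<n$. It is translation invariant, symmetric and of finite range. As $n\to\infty$, its row sum increases to $2\nu r^2$ times the integral of $F$ against the spectral measure of simple random walk. That measure is symmetric and has no atoms at $\pm1$, so the limit is $\kappa$.

Fix $n$ for which the row sum exceeds one. On sites farther than $n+1$ from the boundary, $\mathcal K$ dominates this truncated kernel. The Rayleigh quotient of the truncated kernel at the indicator of these sites tends to the row sum as $N\to\infty$. Hence $\rho(\mathcal K)>1$ for large $N$, a contradiction. ∎

Higher moments are sensitive to rare periods during which all delays in a small cube agree. This gives a limit for every delay law.

**Theorem 4.2.** *Let $0<b\le1$ and $N\ge5/\sqrt b$. If*
$$m>4\nu\,6^\nu q\ln q\;b^{-(\nu+2)/2},\tag{8}$$
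*then $\mathbb E\|\Phi(k)\|^m$ grows exponentially in $k$.*

*Proof.* Choose a cube $Q\subset\Omega$ of side $L=\lceil5/\sqrt b\rceil\le6/\sqrt b$, and a delay $d_*$ with $p_{d_*}\ge1/q$. Let $\mathcal E_k$ be the event that all links within $Q$ have delay $d_*$ during the first $k$ steps. Then
$$\mathbf{Pr}(\mathcal E_k)\ge q^{-2\nu L^\nu k}.\tag{9}$$
Conditionally on $\mathcal E_k$, these steps are still i.i.d., with some mean matrix $\Lambda_*$.

Put $f_{ij}(\xi)=\xi^{d_*+1}$ on links within $Q$, and $f_{ij}=f$ on the other links. Define
$$(D(\xi)v)_i=(1+b\xi)v_i-r\sum_{j\sim i}f_{ij}(\xi)v_j.$$
If $D(\xi)v=0$ with $v\neq0$, then $e(k)=\xi^{-k}v$ solves the conditional mean equation. Thus $1/\xi$ is an eigenvalue of $\Lambda_*$.

For real $\xi$, the matrix $D(\xi)$ is symmetric, and $D(0)=I$. Let $\tau=1-b/(2q)$. Take a unit eigenvector $v$ of the restriction of $J$ to $Q$ with eigenvalue $(-1)^{d_*+1}\cos\frac\pi{L+1}$, and extend it by zero. Using $\tau^q\ge1-b/2$ and $\cos\frac\pi{L+1}\ge1-b/4$, we get
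$$\begin{aligned}v^\top D(-\tau)v&=1-b\tau-\omega\tau^{d_*+1}\cos\tfrac\pi{L+1}\\&\le1-(1+2b)(1-b/2)(1-b/4)\\&\le1-(1+b/2)(1-b/4)<0.\end{aligned}$$
So $D(\xi)$ is singular for some $\xi\in(-\tau,0)$. It follows that $\rho(\Lambda_*)\ge e^{b/(2q)}$, and
$$\mathbb E\big[\|\Phi(k)\|\,\big|\,\mathcal E_k\big]\ge\|\Lambda_*^k\|\ge e^{bk/(2q)}.\tag{10}$$
Jensen's inequality and (9) now give
$$\mathbb E\|\Phi(k)\|^m\ge\exp\Big(k\Big[\frac{mb}{2q}-2\nu L^\nu\ln q\Big]\Big).$$
The bracket is positive under (8). ∎

**Remark 4.1.** The same test vector shows that every mode with one common delay is unstable for these $b$ and $N$. In particular, the most delayed mode has no Lyapunov function of the kind used in [1]. It also shows that some randomness assumption such as (2) is needed for any gain.

## V. Convergence Rate

We now show that (8) has the right order. Three lemmas are needed. The first gives bounds on $V$ that are uniform in the grid.

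**Lemma 5.1.** *There is $b_0\in(0,1)$, depending only on $p$, such that for $0\le b\le b_0$ and every $N$ we have $\rho(\Lambda)<1$ and:*

1. $\|x\|^2\le V(z)\le CN^2\|z\|^2$;
2. $|z^\top P\eta|\le C\|z\|\|\eta\|$ *for every balanced* $\eta$;
3. $\kappa_i\le5/8$ *for every* $i$.

*Proof.* By (2), $|f|<1$ on the closed unit disk except at $\xi=1$, where $f=1$ and $f'\ge1$. Thus the polynomials $1+f$ and $(1-f)/(1-\xi)$ have no zeros there.

For $0\le\lambda\le1$ and $|\xi|\le1$,
$$|1\pm f|\le|1\pm\lambda f|+1-\lambda\le2|1\pm\lambda f|.$$
Consequently there is $C_0\ge1$ with $|1-\xi|\le C_0|1-\lambda f|$ for all $\lambda\in[-1,1]$ and $|\xi|\le1$.

Take $b_0=1/(10C_0)$. Since $\Delta_\lambda=\omega(1-\lambda f)-b(1-\xi)$, we obtain
$$|\Delta_\lambda|\ge0.9\,\omega|1-\lambda f|\ge c\,(1-|\lambda|+|1-\xi|).\tag{11}$$
This proves $\rho(\Lambda)<1$. It also gives $\oint|\Delta_\lambda|^{-2}\le C/(1-|\lambda|)\le CN^2$ on the spectrum of $J$, which proves the upper bound in 1. The lower bound is the term $t=0$ in $V$.

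For 2, consider one block, and let $y,y'\in\mathbb R^q$ with $\sum_dy'_d=0$. By (4), the bilinear form of $P$ on this block equals
$$\sum_{d,d'}y_dy'_{d'}\oint\frac{\operatorname{Re}\xi^{d-d'}-1}{|\Delta_\lambda|^2}.$$
Subtracting $1$ is allowed because $y'$ sums to zero. The numerators are at most $q^2|1-\xi|^2$ in absolute value, so (11) bounds each integral by $C$. Summing over the blocks with the Cauchy–Schwarz inequality proves 2.

For 3, use (11), $f(0)=0$ and the mean value property:
$$0.81\,\omega^2F(\lambda)\le\oint\frac{1-|\lambda f|^2}{|1-\lambda f|^2}=\oint\operatorname{Re}\frac{1+\lambda f}{1-\lambda f}=1.$$
Hence $\kappa_i\le2\nu r^2/(0.81\,\omega^2)=1/(1.62\,\nu)<5/8$. ∎

The second lemma shows that the drift of $V$ is concentrated, apart from the contribution of large entries of $x$. We use the following inequality [18, Theorem 6.7 and its proof]. Let $Z$ be a function of independent variables, and let $Z_n$ be its infimum over the $n$th variable. If $\sum_n(Z-Z_n)^2\le v$ always holds, then
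$$\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2v/2}\qquad(\theta>0).\tag{12}$$

**Lemma 5.2.** *Let $0\le b\le b_0$. Fix $z$ and $\ell,\theta>0$, and put $\check x_i=x_i\mathbf 1_{\{|x_i|>\ell\}}$. Then*
$$\frac1\theta\ln\mathbb Ee^{\theta(V(W^\top z)-V(z))}\le-\frac38\|x\|^2+C\|\check x\|\|z\|+C\theta\ell^2\|z\|^2.$$

*Proof.* Split the sum in (5) as $\eta_1+\eta_2$, where $\eta_1$ contains the links with $|x_i|\le\ell$. Put $y=\Lambda^\top z+\eta_1$ and $Z=V(y)$.

We have $\|y\|\le C\|z\|$ and $\|\eta_2\|\le C\|\check x\|$, and $\eta_2$ is balanced. Part 2 of Lemma 5.1 gives
$$V(W^\top z)-Z=(2y+\eta_2)^\top P\eta_2\le C\|\check x\|\|z\|.$$
The computation of Lemma 3.1, with some nonnegative terms omitted, gives $\mathbb EZ\le V(z)-\frac38\|x\|^2$.

Let $B$ be the orthogonal projection onto balanced vectors. It acts site by site, and $\|BPy\|\le C\|y\|$ by part 2 of Lemma 5.1. Changing one delay $d_{ij}$ in $\eta_1$ adds to $y$ a balanced vector supported at $j$, of norm at most $C\ell$. Since $V$ is convex, this lowers $Z$ by at most $C\ell\|(BPy)_j\|$.

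Each site is the endpoint of at most $2\nu$ links. So (12) applies with $v=C\ell^2\|z\|^2$, and the claim follows. ∎

The third lemma controls the large entries for every delay sequence. It uses maximal regularity [19], [20] in the following form. If $e^{-\tau\mathcal L}$ is a symmetric Markov semigroup, then
$$(\mathcal Tg)(\tau)=\int_0^\tau\mathcal Le^{-(\tau-u)\mathcal L}g(u)\,du\tag{13}$$
is bounded on space-time $L^s$, with time ranging over $(0,\infty)$, for every $1<s<\infty$.

**Lemma 5.3.** *There are $\sigma,c_1\in(0,1)$, depending only on $\nu$ and $q$, with the following property. Put $s=2+2\sigma$. If $T\ge1$ is an integer and $0\le bT\le c_1$, then for every delay sequence the solution of (3) satisfies*
$$\sum_{t=0}^{2T-1}\|x(t)\|_s^s\le C\,T^{1-\nu\sigma/2}\|z(0)\|^s.$$

*Proof.* In this proof $J$ acts on all of $\mathbb Z^\nu$, and the added links have delay zero. Let $w$ solve (3) on $\mathbb Z^\nu$ with $-b$ replaced by $+b$, starting from $w(0)=|z(0)|$. Then $w\ge0$ and $|z|\le w$ entrywise.

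The total mass $\mu=\sum_dw^d$ at each site satisfies
$$\mu(t+1)=\mu(t)-w^0(t)+(bI+\omega J)w^0(t).\tag{14}$$
Since $w^d(t)\le w^0(t+d)$, we also have
$$w^0(t)\le\mu(t)\le\sum_{u=0}^{q-1}w^0(t+u).\tag{15}$$

Let $K$ be convolution with $2^{-\|i\|_1}$. Entrywise, $\frac12K\le KJ\le2K$. Since $b\le1$, equation (14) gives
$$\tfrac12K\mu(t)\le K\mu(t+1)\le5K\mu(t).$$
Define
$$M(t)=\sum_{u=0}^{q-1}K\mu(t+u),\qquad A(t)=\sum_{u=0}^{q-1}Kw^0(t+u).$$
By (15), $K\mu(t)\le A(t)\le M(t)\le5^qK\mu(t)$.

Extend $M$ to real times by linear interpolation, and put $A(\tau)=A(\lfloor\tau\rfloor)$. Because $K$ commutes with $J$, we obtain
$$M'=-\omega(I-J)A+2bA,\qquad 5^{-q-1}M\le A\le2M.$$
Thus $M$ solves a uniformly parabolic equation, whatever the delays are.

Put $\mathcal L=4(I-J)$, $G=M-\omega A/4$ and $\vartheta=5^{-q-2}$. Then $0\le G\le(1-\vartheta)M$ and $M'+\mathcal LM=\mathcal LG+2bA$. Duhamel's formula gives
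$$M(\tau)=e^{-\tau\mathcal L}M(0)+(\mathcal TG)(\tau)+2b\int_0^\tau e^{-(\tau-u)\mathcal L}A(u)\,du.\tag{16}$$

On $L^2$, the operator $\mathcal T$ has norm at most one. Indeed, its Fourier multiplier has the form $l/(\mathrm i\zeta+l)$ with $l\ge0$ and $\zeta$ real. It is also bounded on $L^4$. By Riesz–Thorin interpolation, we can fix $0<\sigma<1/\nu$ so small that
$$(1-\vartheta)\|\mathcal T\|_{L^s\to L^s}\le1-\vartheta/2.$$

Take norms in $L^s([0,2T]\times\mathbb Z^\nu)$ in (16). They are all finite. The last term has norm at most $8bT\|M\|_{L^s}$. With $c_1=\vartheta/32$, the last two terms can be absorbed on the left, giving
$$\|M\|_{L^s}\le(4/\vartheta)\,\|e^{-\tau\mathcal L}M(0)\|_{L^s}.$$

The lattice heat semigroup contracts $\ell^2$ and satisfies $\|e^{-\tau\mathcal L}g\|_\infty\le C\tau^{-\nu/4}\|g\|$. Therefore
$$\|e^{-\tau\mathcal L}M(0)\|_s^s\le C\tau^{-\nu\sigma/2}\|M(0)\|^s\le C\tau^{-\nu\sigma/2}\|z(0)\|^s.$$
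Integrate over $[0,2T]$, and use $|x(t)|\le A(t)\le2M(\tau)$ for $t\le\tau<t+1$. ∎

**Theorem 5.1.** *There are $c_*,c,C>0$, depending only on $\nu,q,p$, such that the following holds. If $m\ge2$ and*
$$0\le b\le c_*\,m^{-2/(\nu+2)},$$
*then for every $N$ and $k$,*
$$\big(\mathbb E\|\Phi(k)\|^m\big)^{1/m}\le CN^{\nu/2}R^{1/2}e^{-ck/R},\qquad R=N^2+m^{2/(\nu+2)}.\tag{17}$$

*Proof.* We will fix small constants $\varepsilon,\delta\in(0,1)$, in this order. Until then, $C$ is independent of both. Put
$$T=\Big\lceil\Big(\frac{2m}{\varepsilon\delta}\Big)^{2/(\nu+2)}\Big\rceil,\qquad R_0=N^2+T,\qquad\gamma=\frac{\varepsilon}{R_0}.$$
The constant $c_*$ is chosen last, so that $b\le b_0$ and $bT\le c_1$.

Let $z(0)$ be a coordinate vector, and put $\tilde z(t)=e^{\gamma t}z(t)$ and $\tilde x(t)=e^{\gamma t}x(t)$. Define
$$a_t=\|\tilde z(t)\|^2,\qquad S_t=R_0+\sum_{u=0}^t\|\tilde x(u)\|^2,\qquad U_t=S_{t-1}+V(\tilde z(t)),$$
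with $S_{-1}=R_0$. These quantities depend only on the delays before time $t$. By Lemma 5.1, $U_t\ge S_t$ and $U_0\le CR_0$.

*Step 1: a supermartingale.* By part 1 of Lemma 5.1 and $\gamma N^2\le\varepsilon$,
$$U_{t+1}-U_t\le\|\tilde x(t)\|^2+V(W(t)^\top\tilde z(t))-V(\tilde z(t))+C\varepsilon a_t.$$
Apply Lemma 5.2 conditionally on the past, with
$$\theta=\frac{2m}{U_t},\qquad \ell^2=\frac{\varepsilon S_t}{2m},$$
so that $\theta\ell^2\le\varepsilon$. Let $\check x(t)$ be the part of $\tilde x(t)$ above this threshold. We use $y\le e^{y-1}$ and $\|\check x\|\sqrt{a_t}\le\varepsilon a_t+\varepsilon^{-1}\|\check x\|^2$ to obtain
$$\mathbb E\big[(U_{t+1}/U_t)^{2m}\,\big|\,\text{past}\big]\le e^{2mg_t},$$
where
$$g_t=\frac{\frac58\|\tilde x(t)\|^2+C\varepsilon a_t+C\varepsilon^{-1}\|\check x(t)\|^2}{S_t}.$$
Consequently,
$$\mathbb E\Big[(U_k/U_0)^{2m}\exp\Big(-2m\sum_{t<k}g_t\Big)\Big]\le1.\tag{18}$$
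We now bound $\sum g_t$ along every path in terms of $\Gamma_k=1+\ln(S_k/R_0)$.

*Step 2: the first two terms.* Since $(S_t-S_{t-1})/S_t\le\ln(S_t/S_{t-1})$,
$$\sum_{t\le k}\frac{\|\tilde x(t)\|^2}{S_t}\le\Gamma_k.$$
Iterating (3) in the components $d\ge1$ gives
$$a_t\le C\mathbf 1_{\{t<q\}}+C\sum_{u=\max(0,t-q+1)}^t\|\tilde x(u)\|^2.$$
As $S_t$ is nondecreasing and at least one, it follows that
$$\sum_{t\le k}a_t\le CS_k,\qquad\sum_{t\le k}\frac{a_t}{S_t}\le C\Gamma_k.\tag{19}$$

*Step 3: the large entries.* The choices of $\ell$ and $T$ give
$$\frac{\|\check x(t)\|^2}{S_t}\le\Big(\frac{2m}\varepsilon\Big)^\sigma\frac{\|\tilde x(t)\|_s^s}{S_t^{1+\sigma}}\le\delta^\sigma T^{\sigma(1+\nu/2)}\frac{\|\tilde x(t)\|_s^s}{S_t^{1+\sigma}}.\tag{20}$$

Divide time into windows $I_j=[jT,(j+1)T)$, and put $E_j=\sum_{t\in I_j}a_t$. For $j\ge1$, choose $t_0\in I_{j-1}$ with $a_{t_0}\le E_{j-1}/T$. Lemma 5.3 holds for every delay sequence, so it can be applied from time $t_0$. Since $\gamma T\le1$,
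$$\sum_{t\in I_j}\|\tilde x(t)\|_s^s\le CT^{1-\nu\sigma/2}\Big(\frac{E_{j-1}}T\Big)^{1+\sigma}=CT^{-\sigma(1+\nu/2)}E_{j-1}^{1+\sigma}.$$

This power of $T$ cancels the one in (20). Also, $E_{j-1}\le CS_{jT-1}$ by (19). Hence
$$\sum_{t\in I_j}\frac{\|\check x(t)\|^2}{S_t}\le C\delta^\sigma\frac{E_{j-1}}{S_{jT-1}}\le C\delta^\sigma\sum_{t\in I_{j-1}}\frac{a_t}{S_t}.$$
The window $I_0$ contributes at most $C\delta^\sigma$, by Lemma 5.3 applied from time zero and $S_t\ge T$. Summing over the windows that meet $[0,k)$ and using (19), we get
$$\sum_{t<k}\frac{\|\check x(t)\|^2}{S_t}\le C\delta^\sigma\Gamma_k.$$

*Step 4: conclusion.* We have shown that
$$\sum_{t<k}g_t\le\Big(\frac58+C\varepsilon+C\varepsilon^{-1}\delta^\sigma\Big)\Gamma_k.$$
Fix $\varepsilon$ and then $\delta$ so that the bracket is at most $3/4$. Since $U_k/U_0\ge S_k/(CR_0)$, inequality (18) yields
$$\mathbb E(S_k/R_0)^{m/2}\le C^m.$$
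By (19), $a_k\le CS_k$, and so
$$(\mathbb E\|z(k)\|^m)^{1/m}\le CR_0^{1/2}e^{-\gamma k}.$$

This bounds each of the $qN^\nu$ rows of $\Phi(k)$. Bound $\|\Phi(k)\|$ by the Frobenius norm and apply Minkowski's inequality in $L^{m/2}$. Since $R\le R_0\le CR$, we obtain (17). ∎

**Corollary 5.1.** *For every $m\ge2$,*
$$\frac1{2\nu}+c\,m^{-2/(\nu+2)}\le r_m\le\frac1{2\nu}+C\,m^{-2/(\nu+2)}.$$

*Proof.* Theorem 5.1 gives the lower bound. If $b\ge1$, the scheme is not stable for $N=1$. For $b<1$, Theorem 4.2 gives the upper bound. ∎

**Remark 5.1.** When $N\ge m^{1/(\nu+2)}$, the decay rate in (17) is of order $N^{-2}$, and this order is optimal. To see this, let $N\ge3$, $b\le1$ and $\lambda=\cos\frac\pi{N+1}$. Then $\Delta_\lambda(1)>0$, while $\Delta_\lambda(\xi)\le1-(\omega\lambda-b)\xi$ for $\xi\ge1$. The resulting real zero shows that
$$\rho(\Lambda)\ge\omega\lambda-b\ge1-\frac{\pi^2}{(N+1)^2}.$$

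## VI. Error Analysis

The error probability in [1] is estimated by applying Markov's inequality to a second moment. Theorem 5.1 allows a moment of order $b^{-(\nu+2)/2}$. The next result shows that no method can give a tail exponent of higher order.

**Theorem 6.1.** *There is $b_1>0$, depending only on $\nu,q,p$, such that the following holds for $0<b\le b_1$ and $N\ge5/\sqrt b$. Put $m=(c_*/b)^{(\nu+2)/2}$. For every deterministic initial state, every $k$ and every $\epsilon>0$,*
$$\mathbf{Pr}\big(\|X(k)\|>\epsilon\big)\le\left(\frac{CN^{1+\nu/2}e^{-ck/N^2}\|X(0)\|}{\epsilon}\right)^{m}.\tag{21}$$
*Moreover, for all $h$ above a threshold that may depend on $N$ and $b$,*
$$h^{-Cb^{-(\nu+2)/2}}\le\mathbf{Pr}\Big(\sup_k\|\Phi(k)\|>h\Big)\le h^{-cb^{-(\nu+2)/2}}.\tag{22}$$

*Proof.* Choose $b_1\le1$ so that $m\ge2$. The condition on $N$ gives $R\le CN^2$. Markov's inequality and (17) prove (21).

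Applying Markov's inequality to $\|\Phi(k)\|$ and summing over $k$ bounds the probability in (22) by $h^{-m}$ times a factor independent of $h$. For large $h$, this is at most $h^{-m/2}$.

For the lower bound, every mode has absolute row sums at most $1+2b$. Hence $\|\Phi(k)\|\le(qN^\nu)^{1/2}e^{2bk}$. A random variable $0\le Y\le Y_{\max}$ satisfies
$$\mathbf{Pr}(Y\ge\mathbb EY/2)\ge\frac{\mathbb EY}{2Y_{\max}}.$$
Apply this to $\|\Phi(k)\|$ conditionally on $\mathcal E_k$. By (9) and (10),
$$\mathbf{Pr}\Big(\|\Phi(k)\|\ge\tfrac12e^{bk/(2q)}\Big)\ge\frac{\exp\big(-k(2b+2\nu L^\nu\ln q)\big)}{2(qN^\nu)^{1/2}}.$$
Take $k=\lfloor(2q/b)\ln(2h)\rfloor+1$ and use $L\le6/\sqrt b$. ∎

## VII. Example

Take $\nu=1$, $q=2$ and $p_0=p_1=1/2$. In Theorem 4.1 we have $\alpha=r$, $\beta=0$ and $\pi_n=\binom{2n}n4^{-n}$. Therefore
$$\kappa=\frac{r^2}{2(1-r)\sqrt{1-r^2}}.$$
For $1/2\le r<1$, the scheme is mean-square stable on every grid exactly when
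$$r^4\le4(1-r)^3(1+r).$$
Thus $r_2=0.6820\ldots$, about 36% above the synchronous limit.

At $r=0.6$, the spectral radii of the synchronous and most delayed modes tend to $1.4$ and $1.2$ as $N\to\infty$. Nevertheless $\kappa=9/16$, so the random scheme converges in mean square and almost surely for every $N$. For the same scheme, Theorem 4.2 shows that all moments of order $m\ge372$ diverge once $N\ge12$.

## VIII. Conclusions

For the heat scheme with one point per PE and i.i.d. link delays satisfying (2), the CFL restriction can be relaxed in every finite moment, uniformly in the number of PEs. For $m\ge2$, the admissible excess has exact order $m^{-2/(\nu+2)}$. On fine grids, a small excess $b$ is paid for by a power-law tail with exponent of order $b^{-(\nu+2)/2}$.

These results concern convergence to the steady state and do not address transient accuracy. We determined the exact threshold only for second moments and buffers of length two. The sharp constant for large $m$ remains open, as does the effect of correlated delays.

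## References

[1] K. Lee, R. Bhattacharya, and V. Gupta, "A switched dynamical system framework for analysis of massively parallel asynchronous numerical algorithms," arXiv:1503.03952, 2015.

[2] D. A. Donzis and K. Aditya, "Asynchronous finite-difference schemes for partial differential equations," *J. Comput. Phys.*, vol. 274, 2014.

[3] K. Aditya and D. A. Donzis, "High-order asynchrony-tolerant finite difference schemes for partial differential equations," arXiv:1702.00496, 2017.

[4] K. Kumari and D. A. Donzis, "Direct numerical simulations of turbulent flows using high-order asynchrony-tolerant schemes: accuracy and performance," arXiv:2003.10561, 2020.

[5] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[6] H. Avron, A. Druinsky, and A. Gupta, "Revisiting asynchronous linear solvers: provable convergence rate through randomization," arXiv:1304.6475, 2013.

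[7] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis," arXiv:2609.15605, 2026.

[8] J. Wolfson-Pou and E. Chow, "Modeling the asynchronous Jacobi method without communication delays," *J. Parallel Distrib. Comput.*, vol. 128, 2019.

[9] O. Teke and P. P. Vaidyanathan, "Random node-asynchronous updates on graphs," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[10] F. M. Atay, "Distributed delays facilitate amplitude death of coupled oscillators," *Phys. Rev. Lett.*, vol. 91, 2003.

[11] N. Elia, "Remote stabilization over fading channels," *Systems Control Lett.*, vol. 54, 2005.

[12] B. Bamieh and M. Filo, "An input–output approach to structured stochastic uncertainty," *IEEE Trans. Automat. Control*, vol. 65, 2020.

[13] M. Ogura and C. F. Martin, "A limit formula for joint spectral radius with $p$-radius of probability distributions," *Linear Algebra Appl.*, vol. 458, 2014.

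[14] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[15] M. D. Donsker and S. R. S. Varadhan, "On the number of distinct sites visited by a random walk," *Comm. Pure Appl. Math.*, vol. 32, 1979.

[16] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 17, 1963.

[17] E. B. Fabes and D. W. Stroock, "The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations," *Duke Math. J.*, vol. 51, 1984.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] D. Lamberton, "Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$," *J. Funct. Anal.*, vol. 72, 1987.

[20] N. J. Kalton and L. Weis, "The $H^\infty$-calculus and sums of closed operators," *Math. Ann.*, vol. 321, 2001.
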